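# On the Horizon Needed to Remove the Bias of Potential-Based Reward Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** When episodes are cut after $H$ steps, Potential-Based Reward Shaping (PBRS) can reverse the order of two policies. Canonaco, Ardon, Pozanco and Borrajo exclude this under conditions on the smallest performance gap between policies. That gap can be arbitrarily small for deterministic policies, and it vanishes for stochastic ones. We show that the bias between two policies is at most a small multiple of the discounted probability that they ever act differently. If the dynamics have rank $d$, which never exceeds the number of states, this multiple is below $\theta$ after $O((d+\log(1/\theta))/(1-\gamma))$ steps. This gives stronger ordering theorems for goal-oriented and general problems. It also gives a horizon that preserves optimality among all stationary stochastic policies and, for randomly perturbed rewards, one that preserves the entire ordering of deterministic policies with no gap assumption. Lower bounds match these horizons up to constant factors, and two of our finite-state thresholds are exact.

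## 1 Introduction

Reinforcement Learning (RL) agents often need a great deal of experience, especially when rewards are sparse. PBRS [15] lets a designer reduce this cost by supplying an estimate of the value of each state. Over an infinite horizon, this leaves the ordering of policies intact.

Training episodes, however, are finite. The potential of the last state then remains in the return, and it can make a worse policy look better [4, 6, 8]. Canonaco et al. [3] gave conditions under which the ordering survives, for both goal-oriented and general Markov Decision Processes (MDPs).

For stochastic dynamics, their guarantees rely on a lower bound on the performance gap between policies. Two policies that differ only in a rarely visited state have a tiny gap, so the required horizon is unbounded even among MDPs of a fixed size. Once stochastic policies are admitted there is no smallest gap and no second-best policy, and no finite horizon is obtained.

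Policies that rarely act differently also have nearly the same bias. The difficulty is that their disagreements might occur mostly near the end of the episode, where truncation matters most. We prove that stationarity limits this effect, and we obtain:

- A bias bound for general MDPs that contains Theorem 3 of [3] and replaces the performance gap by a relative gap, which is never smaller and can be arbitrarily larger (Theorem 2, the main result).
- An ordering condition for goal-oriented MDPs that is exact in the worst case, and a horizon that works for potentials of every scale (Theorem 1).
- A total-ordering theorem with no gap assumption, for arbitrary finite dynamics and randomly perturbed rewards (Theorem 3).
- Preservation of optimal and near-optimal policies among all stochastic policies, with the exact worst-case threshold (Theorem 4 and Corollary 1).
- Matching lower bounds (Theorem 5).

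## 2 Background

### 2.1 The Reinforcement Learning Problem

An MDP $\mathcal M=\{\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho\}$ has a measurable state space, a finite action space, a transition kernel, rewards in $[0,\bar R]$, a discount factor $\gamma\in(0,1)$ and an initial distribution. Policies are stationary, as in [3], and may be stochastic. A *terminal* state is absorbing and offers a single action. We write $n\ge1$ for the number of non-terminal states, which may be infinite.

The MDP has *rank at most $d$* if
$$\mathcal P(X|s,a)=\sum_{i=1}^d f_i(s,a)\,\nu_i(X)$$
for all non-terminal $s$ and all measurable sets $X$ of non-terminal states, where the $f_i$ are bounded and measurable and the $\nu_i$ are finite signed measures. This covers linear MDPs [9] with continuous state spaces. When $n$ is finite, $d=n$ is always valid.

A *goal-oriented* MDP has a set $\mathcal S_G$ of terminal goal states with $\rho(\mathcal S_G)=0$. It pays $1$ on entering $\mathcal S_G$ and $0$ otherwise. We bound the discounted return of any trajectory by $\bar V$, taking $\bar V=1$ in goal-oriented MDPs and $\bar V=\bar R/(1-\gamma)$ in general.

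Let $J(\pi)$ be the expected discounted return from $\rho$, let $J^*$ be its maximum, and let $J_H(\pi)$ count only the first $H$ rewards. The value functions $V^\pi,Q^\pi,V^*,Q^*$ refer to the infinite horizon.

### 2.2 Potential-Based Reward Shaping

Given $\phi:\mathcal S\to[0,\Phi]$, PBRS adds $\gamma\phi(s')-\phi(s)$ to each reward. The added terms telescope, so the expected reshaped return is
$$J'_H(\pi)=J_H(\pi)+\gamma^H\,\mathbb E_\pi[\phi(s_H)]-\mathbb E_\rho[\phi].\tag{1}$$

In goal-oriented MDPs we follow [3]: episodes stop at the goal, and the potential is *goal-maximal*, meaning that $\phi=\Phi$ on $\mathcal S_G$. Reaching the goal after $h\le H$ steps earns $\gamma^{h-1}+\gamma^h\Phi-\phi(s_0)$, so in this case
$$J'_H(\pi)=(1+\gamma\Phi)J_H(\pi)+\gamma^H\,\mathbb E_\pi[\phi(s_H)\mathbb I\{s_H\notin\mathcal S_G\}]-\mathbb E_\rho[\phi].\tag{2}$$

For a pair $(\pi_A,\pi_B)$, put $\Delta=J(\pi_A)-J(\pi_B)$, and define $\Delta_H$ and $\Delta'_H$ likewise from $J_H$ and $J'_H$. Let $W=\Phi+\bar V$. Theorem 3 of [3] shows that $\Delta>0$ implies $\Delta'_H>0$ whenever
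$$W\gamma^H<\inf\{\Delta:\Delta>0\}.\tag{3}$$
Their Corollary 1 preserves the optimal policy under the same condition with the gap between the two best policies. Their Theorem 2 treats goal-oriented MDPs. Assuming $\inf\{\Delta_H:\Delta_H>0\}>0$, it shows that a large enough goal potential preserves the ordering given by $J_H$.

Returns vary continuously along mixtures of policies. Over stochastic policies, both infima are therefore zero unless all policies tie.

## 3 Disagreement Between Policies

We couple $\pi_A$ and $\pi_B$ as in the analysis of conservative policy updates [10, 17]. Two copies of the MDP start from the same state. In a common state $s$, both play $a$ with probability $\min\{\pi_A(a|s),\pi_B(a|s)\}$ and move to the same next state. With the remaining probability $\omega(s)$, each draws from its normalized residual distribution. Their actions then differ, and they continue independently.

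Let $T\in\{0,1,\dots,\infty\}$ be the step at which the copies separate, and define
$$F(t)=\Pr(T<t),\qquad D=\mathbb E[\gamma^T],\qquad D_H=\mathbb E[\gamma^T\,\mathbb I\{T<H\}].$$
When the denominators are positive, the *relative gaps* are $\eta=\Delta/D$ and $\eta_H=\Delta_H/D_H$. Since $D\le1$, we have $\eta\ge\Delta$ whenever $\Delta>0$. By the Markov property,
$$\Delta=\mathbb E\big[\gamma^T\big(Q^{\pi_A}(s_T,a^A_T)-Q^{\pi_B}(s_T,a^B_T)\big)\big],\tag{4}$$
where the integrand is zero if $T=\infty$. Thus $\eta$ is a weighted average of what is at stake when the policies separate, however unlikely that event is.

The copies share all states up to $s_T$ and all rewards before step $T$. For every bounded $\psi$, writing $\mathrm{sp}(\psi)=\sup\psi-\inf\psi$, it follows that
$$\big|\mathbb E_{\pi_A}\psi(s_H)-\mathbb E_{\pi_B}\psi(s_H)\big|\le \mathrm{sp}(\psi)F(H),\qquad |\Delta-\Delta_H|\le\bar V\,\mathbb E[\gamma^{\max(T,H)}].\tag{5}$$
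Let $\kappa_H$ and $\beta_H$ be the smallest nonnegative constants such that every pair of policies satisfies
$$\gamma^HF(H)\le\kappa_HD_H,\qquad \mathbb E[\gamma^{\max(T,H)}]\le\beta_HD.\tag{6}$$
Both are at most $1$, and neither depends on the rewards or the potential.

**Proposition 1 (Late Disagreement).** *In every MDP, $\kappa_H\le\beta_H$. Moreover:*

*(i) If the rank is at most $d$ and $H\ge2d+1$, then $\beta_H\le8^{d+1}\gamma^{H/4}$. In particular, for $\theta\in(0,1]$, we have $\beta_H<\theta$ whenever*
$$H\ge H_d(\theta):=\frac{9(d+1)+4\ln(1/\theta)}{1-\gamma}.$$

*(ii) Let $Z_m$ be binomial with $m$ trials and success probability $1-\gamma$. If $n\le H$, then*
$$\kappa_H\le\bar\kappa_n(H):=\gamma\Pr(Z_H=n\mid Z_H\ge n),\qquad \beta_H\le\Pr(Z_{H+1}\le n)<1.$$

Proposition 1 (proof in Appendix A.1) holds uniformly over policies and initial distributions. It needs no mixing assumption and no lower bound on any probability.

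## 4 Bias Analysis

We now turn these estimates into statements about ordering, first for goal-oriented MDPs and then for general ones.

### 4.1 Goal-Oriented MDPs

**Theorem 1 (Relative Ordering in Goal-Oriented Episodic MDPs).** *Let $\mathcal M$ be goal-oriented, let $\phi$ be goal-maximal, and put $\Phi_0=\sup_{s\notin\mathcal S_G}\phi(s)$. A pair with $\Delta_H>0$ has $\Delta'_H>0$ whenever*
$$(1+\gamma\Phi)\,\eta_H>\kappa_H\Phi_0.\tag{7}$$
*Furthermore, suppose that the rank is at most $d$, that $\Delta>0$, and that $H\ge H_d(\gamma\eta/2)$. Then $\Delta_H>0$, and $\Delta'_H>0$ for every goal-maximal potential, whatever the value of $\Phi$.*

*Proof.* Equations (2), (5) and (6) give $\Delta'_H\ge(1+\gamma\Phi)\Delta_H-\Phi_0\kappa_HD_H$, which proves the first claim.

For the second, $\eta\le1$ by (4), so Proposition 1 gives $\kappa_H\le\beta_H<\gamma\eta/2$. By (5) and (6), $\Delta_H\ge(\eta-\beta_H)D>\eta D/2$. Hence $\eta_H>\eta/2>\kappa_H/\gamma$. Since $\Phi_0\le\Phi$, this implies (7). ∎

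No minimal performance gap is assumed, and the second claim places no lower bound on the goal potential. Section 5 shows that (7), with $\kappa_H$ replaced by $\bar\kappa_n(H)$, is the exact worst-case threshold.

Dividing (2) by $1+\gamma\Phi$ gives (1), up to an additive constant, for a potential with values in $[0,1/\gamma]$. Theorem 2, Theorem 4 and Corollary 1 below therefore also apply to this normalized goal-oriented return, with $W=1+1/\gamma$.

### 4.2 General MDPs

**Theorem 2 (Relative Ordering in Reshaped Episodic MDPs).** *For every MDP, every $\phi:\mathcal S\to[0,\Phi]$ and every pair of policies,*
$$|\Delta'_H-\Delta|\le\min\big\{W\gamma^H,\ (\Phi\kappa_H+\bar V\beta_H)\,D\big\}\le W\beta_HD.\tag{8}$$
*In particular, suppose that the rank is at most $d$, that $0<\eta_0\le W$, and that*
$$H\ge\frac{9(d+1)+4\ln(W/\eta_0)}{1-\gamma}.$$
*Then every pair with relative gap $\eta\ge\eta_0$ has $\Delta'_H>0$, however small $\Delta$ is.*

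*Proof.* By (1) and (5),
$$|\Delta'_H-\Delta|\le\Phi\gamma^HF(H)+\bar V\,\mathbb E[\gamma^{\max(T,H)}].$$
The right side is at most $W\gamma^H$. The remaining bounds follow from (6), $D_H\le D$ and $\kappa_H\le\beta_H$. For the stated horizon, Proposition 1 gives $W\beta_H<\eta_0$, so $\Delta'_H\ge(\eta-W\beta_H)D>0$. ∎

The first term of the minimum recovers (3). The second shrinks as the policies approach each other, so one finite horizon covers pairs whose performance gaps tend to zero.

For generic rewards, the relative gap can be removed from the hypothesis too. This is impossible with (3), because the dynamics alone can make performance gaps arbitrarily small.

**Theorem 3 (Total Ordering Without a Gap).** *Fix dynamics with $n<\infty$ and rank at most $d$, the rewards of terminal states, a finite set $\Pi$ of policies, and $\delta\in(0,1)$. Let the rewards $r(s,a)$ of non-terminal states be independent, with densities at most $\mu$ on $[0,\bar R]$. Suppose that*
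$$H\ge H_d\!\left(\frac{\delta}{n|\mathcal A|\,|\Pi|^2\mu W}\right).$$
*Then, with probability at least $1-\delta$, $J'_H$ and $J$ induce the same ordering on $\Pi$, ties included, simultaneously for all $\phi:\mathcal S\to[0,\Phi]$.*

For $|\mathcal A|\ge2$, Theorem 3 (proof in Appendix A.2) preserves the total ordering of all deterministic policies with
$$H=O\!\left(\frac{n\ln|\mathcal A|+\ln(\mu W/\delta)}{1-\gamma}\right).\tag{9}$$
This horizon can be computed without knowing the dynamics. The potential may depend on the realized rewards, as it does when it comes from solving an abstraction.

We next consider optimality. Write $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$, and let the *action gap* $g>0$ be a lower bound on its nonzero values. Such a bound exists whenever $n<\infty$. Let $\sigma=\mathrm{sp}(\phi-V^*)\le W$ measure the error of the potential.

**Theorem 4 (Preserving Optimal and Near-Optimal Policies).** *Suppose that $\beta_H<1$ and $\sigma\kappa_H<g$. For every policy $\pi$ there is an optimal policy $\pi^+$ of $\mathcal M$ with*
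$$J'_H(\pi^+)-J'_H(\pi)\ge(1-\beta_H)\Big(1-\frac{\sigma\kappa_H}{g}\Big)\big(J^*-J(\pi)\big).\tag{10}$$
*In particular:*

*(i) If $n\le H$ and $\sigma\bar\kappa_n(H)<g$, every maximizer of $J'_H$ over stochastic policies is optimal in $\mathcal M$.*

*(ii) If the rank is at most $d$ and $H\ge H_d\big(g/(4g+4\sigma)\big)$, then for every $\epsilon\ge0$, every $\epsilon$-maximizer of $J'_H$ is $2\epsilon$-optimal in $\mathcal M$.*

Theorem 4 (proof in Appendix A.3) is a finite-horizon counterpart of the near-optimality guarantee in [15]. One horizon serves all accuracies, so truncation leaves no residual error. The horizon depends on the accuracy $\sigma$ of the potential, and not on its magnitude.

Even without a bound on the action gap, a guarantee holds at each state separately.

**Corollary 1 (Statewise Near-Optimality).** *Let $n<\infty$ and $\epsilon=W\beta_H/(1-\gamma)$. Let $\pi$ be a global maximizer of $J'_H$, or a local maximizer that reaches every non-terminal state with positive probability. Then $V^*(s)-V^\pi(s)\le\epsilon$ at every state that $\pi$ reaches with positive probability. If $\epsilon<g$, then $\pi$ is optimal in $\mathcal M$.*

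The proof is in Appendix A.4. When $\rho$ has full support and $\epsilon<g$, truncation thus creates no suboptimal local maxima.

## 5 Evaluation

We evaluate the bounds analytically on worst-case instances.

**Theorem 5 (Lower Bounds).**

*(i) Let $H\ge n$, $0<\eta_0\le1$ and $\Phi_0\le\Phi$. If $(1+\gamma\Phi)\eta_0<\bar\kappa_n(H)\Phi_0$, some goal-oriented MDP with $n$ non-terminal states has a potential with these parameters and a pair with $\eta_H=\eta_0$ and $\Delta'_H<0$.*

*(ii) Let $H\ge n$ and $0<g\le\bar R$. If $\Phi\bar\kappa_n(H)>g$, some MDP with $n$ non-terminal states, action gap $g$ and $\sigma=\Phi$ has a policy that beats every optimal policy under $J'_H$, although an optimal policy has relative gap $g$ over it. For $\gamma\ge1/2$ and $g\le\Phi/4$, any horizon that always preserves such pairs, or always makes the maximizers of $J'_H$ optimal, satisfies*
$$H\ge\frac{n+\ln(\Phi/g)}{6(1-\gamma)}.$$

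*(iii) Let $n,|\mathcal A|\ge2$, $\Phi>0$ and $0<\delta\le1/(50n)$. There are dynamics and a potential such that, with independent uniform rewards on $[0,1]$, preserving the ordering of deterministic policies with probability $1-\delta$ requires*
$$H\ge\frac{(n-1)\ln|\mathcal A|+\ln(\Phi/(6\delta))}{\ln(1/\gamma)}.$$

By Theorem 5 (proof in Appendix A.5), the finite-state thresholds of Theorems 1 and 4(i) are exact, apart from the case of equality. In the stated parameter ranges and for $\gamma\ge1/2$, the horizon of Theorem 4(ii) is optimal up to a universal constant, as one sees by taking $n=d$. The same holds for Theorem 2 and for (9) when $\Phi\ge\bar V$.

The instance in part (ii) is a chain that advances with probability $p$ at each step. Even among deterministic policies, its performance gap is
$$g\left(\frac{\gamma p}{1-\gamma+\gamma p}\right)^{n-1}.$$
For $n\ge2$, the horizons in Theorem 3 and Corollary 1 of [3] therefore diverge as $p\to0$. Ours do not depend on $p$.

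Two restrictions in our results cannot be removed. First, no finite horizon preserves the total ordering of *all* stochastic policies in general. Take one non-terminal state with three actions paying $0$, $1/2$ and $1$, each followed by a zero-reward terminal state. Give potential $\Phi>0$ only to the successor of the middle action. A mixture of the other two actions with value $1/2+\lambda$ is misranked whenever $0<\lambda<\gamma^H\Phi$.

Second, stationarity is needed. In the chain of Appendix A.5 with $n=1$, a policy that leaves only at step $H-1$ gains $\gamma^{H-1}(\gamma\Phi-g)$ over the optimal one. If $\gamma\Phi>g$, this is positive at every horizon.

## 6 Related Works

Ng et al. [15] proved the infinite-horizon invariance of PBRS, and Eck et al. [6] studied how finite planning horizons affect it. Grześ [8] removes the shaping bias by zeroing the last potential, and Forbes et al. [7] extend such corrections to intrinsic rewards. Cipollone et al. [4] keep the bias for exploration and train a second, unbiased agent. Lidayan et al. [12] prove eventual approximate optimality for bounded monotone potentials, while Müller and Kudenko [13] study the offset and scale of the potential. The closest work is [3], whose setting we use. Like it, we leave the reshaped return unmodified, but we control the bias relative to the disagreement between the policies.

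Turnpike theorems [18] show that the early decisions of an optimal time-dependent policy are optimal for the infinite horizon. They leave the final steps uncontrolled. A stationary policy uses one rule at all steps, and Proposition 1 bounds the influence of the final steps on that rule.

Li, Wang and Yang [11] compare reaching probabilities at horizons $H$ and $4H$ up to a factor $\exp(O(n\log n))$. Zhang, Ji and Du [20] obtain a polynomial factor for nearby horizons. Proposition 1 is an estimate of the same kind, with a sharp finite-state form and an extension to finite rank.

Several ingredients of our proofs are borrowed. Proposition 1(ii) refines the averaging argument by which Norris, Peres and Zhai [16] bound the probability of a first visit at time $t$ by $n/t$. Pure-birth chains also serve as extremal examples there. Proposition 1(i) uses the polynomial multiplier from Turán's power sum method [19], and linear recurrences for low-rank MDPs appear in [5]. Theorem 3 uses an anti-concentration argument familiar from isolation lemmas and smoothed analysis [2, 14]. Corollary 1 ends with the standard Bellman residual bound [1].

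## 7 Conclusions and Future Work

We have shown that the horizon needed to remove the bias of PBRS is governed by the rank of the dynamics and by what is at stake when two policies separate. It does not depend on how rarely they separate, and the resulting bounds are tight in the worst case. They improve on (3) only when the rank is not too large. It remains open whether an approximately low-rank model, such as an imperfect abstraction, supports a comparable guarantee. The exact threshold for rank $d$ is also open.

## A Proofs

### A.1 Proof of Proposition 1

Fix a pair of policies. On non-terminal states, define the substochastic kernel
$$K(s,\cdot)=\sum_a\min\{\pi_A(a|s),\pi_B(a|s)\}\,\mathcal P(\cdot|s,a).$$
The copies cannot separate after entering a terminal state together. Hence $\Pr(T=t)=\rho K^t\omega$, with $\rho$ restricted to non-terminal states. Summing geometric series gives, for $h\ge0$,
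$$\mathbb E[\gamma^{\max(T,h)}]=(1-\gamma)\sum_{t\ge h}\gamma^tF(t+1),\tag{11}$$
$$D_H=(1-\gamma)\sum_{t<H}\gamma^tF(t+1)+\gamma^HF(H).\tag{12}$$

Since $\mathbb E[\gamma^{\max(T,H)}]=\gamma^HF(H)+D-D_H$, the definition of $\beta_H$ yields
$$\gamma^HF(H)\le\beta_HD_H-(1-\beta_H)(D-D_H)\le\beta_HD_H.$$
Thus $\kappa_H\le\beta_H$.

**Part (i).** The rank assumption gives $K(s,\cdot)=\sum_i\bar f_i(s)\nu_i$ for bounded functions $\bar f_i$. Integrating over non-terminal states, put
$$u_i=\int\bar f_i\,d\rho,\qquad M_{ij}=\int\bar f_j\,d\nu_i,\qquad v_i=\int\omega\,d\nu_i.$$
Then $\Pr(T=t)=u^\top M^{t-1}v$ for $t\ge1$. For small $|z|$,
$$G(z):=\sum_{t\ge0}F(t)z^t=\frac z{1-z}\Big(\rho\omega+z\,u^\top(I-zM)^{-1}v\Big).$$
By Cramer's rule, $G$ is a ratio of polynomials of degree at most $k=d+1$. Since $0\le F\le1$, it has no pole in the open unit disk. Its reduced denominator can therefore be written as
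$$L(z)=\prod_{i=1}^k(1-\lambda_iz),\qquad|\lambda_i|\le1,$$
where some $\lambda_i$ may be zero.

Fix $t\ge2k$ and let $m=\lfloor t/(2k)\rfloor\ge1$, so that $t/4\le km\le t/2$. Put $L_m(x)=\prod_i(1-\lambda_i^mx)$. The polynomial $L_m(z^m)$ equals $L(z)$ times a polynomial of degree at most $k(m-1)$. Hence $L_m(z^m)G(z)$ is a polynomial of degree at most $km$.

Let $Y$ be the Taylor polynomial of $1/L_m$ through degree $k-1$. Then
$$Y(x)L_m(x)=1-\sum_{j=k}^{2k-1}c_jx^j.$$
The coefficients of $L_m$ and $1/L_m$ are dominated in absolute value by those of $(1+x)^k$ and $(1-x)^{-k}$, respectively. Therefore
$$\sum_j|c_j|\le2^k\sum_{j=0}^{k-1}\binom{j+k-1}{k-1}=2^k\binom{2k-1}{k}\le\frac{8^k}4.$$

The polynomial $Y(z^m)L_m(z^m)G(z)$ has degree at most $(2k-1)m<t$, so its coefficient of $z^t$ vanishes. As $F$ is nonnegative and nondecreasing,
$$F(t)=\sum_{j=k}^{2k-1}c_jF(t-jm)\le\frac{8^k}4F(t-km).$$
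We also have $\gamma^{j-1}F(j)\le D$ for every $j\ge1$. Taking $j=t-km$ gives
$$\gamma^{t-1}F(t)\le\frac{8^k}4\gamma^{km}D\le\frac{8^k}4\gamma^{t/4}D.$$
If $H+1\ge2k$, we can sum over $t\ge H+1$ and use (11):
$$\mathbb E[\gamma^{\max(T,H)}]\le\frac{8^k}4\cdot\frac{1-\gamma}{1-\gamma^{1/4}}\,\gamma^{H/4}D\le8^k\gamma^{H/4}D.$$
The claim about $H_d(\theta)$ follows from $\gamma\le e^{-(1-\gamma)}$ and $4\ln8<9$.

**Part (ii).** We first show that, for $t\ge1$,
$$t\Pr(T=t-1)\le nF(t).\tag{13}$$
Let $h_s(j)$ be the probability that $T\ge j$ and the common trajectory first visits $s$ at time $j$. Decomposing at the first visit gives
$$(\rho K^i)(s)=\sum_{j\le i}h_s(j)K^{i-j}(s,s)\le\sum_{j\le i}h_s(j).$$
For each $i=0,\dots,t-1$ we have $\Pr(T=t-1)=\sum_s(\rho K^i)(s)\,(K^{t-1-i}\omega)(s)$. Summing over $i$,
$$t\Pr(T=t-1)\le\sum_s\ \sum_{j=0}^{t-1}h_s(j)\sum_{l=0}^{t-1-j}(K^l\omega)(s).$$
For fixed $s$, the inner double sum is the probability that $T<t$ and $s$ is visited by time $T$. It is at most $F(t)$, which proves (13).

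Inequality (13) says that $F(t-1)\ge\frac{t-n}tF(t)$. Hence $F(t)/\binom tn$ is nonincreasing for $t\ge n$. With $c=F(H)/\binom Hn$, we obtain
$$F(t)\ge c\binom tn\quad(t\le H),\qquad F(t)\le c\binom tn\quad(t\ge H).\tag{14}$$
If $c=0$, then $F\equiv0$ and the pair imposes no constraint in (6). Assume $c>0$.

Consider independent trials with success probability $1-\gamma$. The $n$-th success occurs at trial $t+1$ with probability $\binom t{n-1}(1-\gamma)^n\gamma^{t+1-n}$. Inserting (14) into (12) and summing by parts gives
$$D_H\ge c\sum_{t<H}\gamma^t\binom t{n-1}=\frac{c\,\gamma^{n-1}}{(1-\gamma)^n}\Pr(Z_H\ge n).$$
On the other hand, $\gamma^HF(H)=c\,\gamma^n(1-\gamma)^{-n}\Pr(Z_H=n)$. Dividing proves the bound on $\kappa_H$.

By (11), the ratio $\mathbb E[\gamma^{\max(T,H)}]/D$ is the share of $\sum_t\gamma^tF(t+1)$ contributed by $t\ge H$. By (14), this share can only increase when $F(t+1)$ is replaced by $c\binom{t+1}n$. The weights $\gamma^t\binom{t+1}n$ are proportional to the probability that the $(n+1)$-th success occurs at trial $t+2$. The resulting share is $\Pr(Z_{H+1}\le n)$, which is below $1$ because $H\ge n$. ∎

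### A.2 Proof of Theorem 3

For a pair in $\Pi$, let $x_A(s)=\sum_t\gamma^t\Pr_{\pi_A}(s_t=s)$ and $x_A(s,a)=x_A(s)\pi_A(a|s)$, and define $x_B$ likewise. These quantities and $D$ do not depend on the rewards. All sums below run over non-terminal states.

If $x_A(s)\ge x_B(s)$, we keep only the actions with $\pi_A(a|s)>\pi_B(a|s)$, and we argue symmetrically otherwise. This gives
$$\sum_a|x_A(s,a)-x_B(s,a)|\ge\max\{x_A(s),x_B(s)\}\,\omega(s).$$
The kernel $K$ is dominated entrywise by the transition kernel of $\pi_A$, so
$$D=\sum_t\gamma^t\rho K^t\omega\le\sum_sx_A(s)\omega(s)\le\sum_{s,a}|x_A(s,a)-x_B(s,a)|.$$

The gap $\Delta$ is an affine function of the random rewards, with coefficients $x_A(s,a)-x_B(s,a)$. If $D>0$, some coefficient has magnitude at least $D/(n|\mathcal A|)$. Conditioning on all the other rewards yields
$$\Pr\big(|\Delta|\le W\beta_HD\big)\le2n|\mathcal A|\mu W\beta_H.$$

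Since $\mu W\ge\mu\bar R\ge1$, the argument of $H_d$ in the theorem is at most $1$, and Proposition 1 applies. There are at most $|\Pi|^2/2$ unordered pairs. By a union bound, with probability at least $1-\delta$, every pair with $D>0$ has $|\Delta|>W\beta_HD$. On this event, (8) shows that $\Delta'_H$ has the sign of $\Delta$ for every potential. Pairs with $D=0$ have identical trajectory laws and tie under both objectives. ∎

### A.3 Proof of Theorem 4

Put $R_H=\mathbb E_\pi\sum_{t<H}\gamma^t\,\mathrm{gap}(s_t,a_t)$. Telescoping the Bellman equation gives $R_\infty=J^*-J(\pi)$ and
$$J'_H(\pi)=J^*-R_H+\gamma^H\,\mathbb E_\pi[(\phi-V^*)(s_H)]-\mathbb E_\rho[\phi].\tag{15}$$

Let $a^*(s)$ be the first optimal action at $s$ in a fixed order. Obtain $\pi^+$ from $\pi$ by moving all the mass of suboptimal actions to $a^*(s)$. Then $\pi^+$ is optimal. For the pair $(\pi^+,\pi)$, the copy following $\pi$ plays a suboptimal action at time $T$, so $R_H\ge gD_H$. Applying (15) to both policies and using (5) and (6),
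$$J'_H(\pi^+)-J'_H(\pi)\ge R_H-\sigma\kappa_HD_H\ge(1-\sigma\kappa_H/g)R_H.$$

It remains to show that $R_H\ge(1-\beta_H)R_\infty$. For $0<\lambda\le1/\bar V$, obtain $\pi_\lambda$ from $\pi$ by moving a fraction $\lambda\,\mathrm{gap}(s,a)$ of the mass of each action $a$ to $a^*(s)$. For the pair $(\pi_\lambda,\pi)$,
$$\Pr(T=t)=\lambda\,\mathbb E_\pi\Big[\mathrm{gap}(s_t,a_t)\prod_{j<t}\big(1-\lambda\,\mathrm{gap}(s_j,a_j)\big)\Big].$$
By dominated convergence, this pair has $D/\lambda\to R_\infty$ and $D_H/\lambda\to R_H$ as $\lambda\to0$. By (6), it satisfies $D-D_H\le\beta_HD$. Dividing by $\lambda$ and passing to the limit completes the proof of (10).

Part (i) now follows from Proposition 1(ii). In part (ii), Proposition 1(i) gives $\beta_H<1/4$ and $\sigma\kappa_H/g<1/4$, so the factor in (10) exceeds $1/2$. ∎

### A.4 Proof of Corollary 1

If $\pi$ is a global maximizer, first redefine it on the states it never reaches. There, let it act optimally in the MDP where its decisions at reachable states are frozen. This changes neither $J'_H(\pi)$ nor the values at reachable states. It makes $\pi$ greedy with respect to $Q^\pi$ at all other states.

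Let $s$ be reachable, let $\pi(a|s)>0$, and let $b\ne a$. Obtain $\pi_\lambda$ by moving mass $\lambda$ from $a$ to $b$ at $s$. The pair $(\pi_\lambda,\pi)$ has $D>0$, and (4) gives
$$\Delta=D\big(Q^{\pi_\lambda}(s,b)-Q^\pi(s,a)\big).$$
For small $\lambda$ we have $\Delta'_H\le0$, so (8) implies $\Delta\le W\beta_HD$. Dividing by $D$ and letting $\lambda\to0$, we get
$$Q^\pi(s,a)\ge\max_bQ^\pi(s,b)-W\beta_H.$$

This now holds at every state and for every action in the support of $\pi$. Averaging over $a$ gives $\|V^*-V^\pi\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+W\beta_H$, which proves the first claim. Every action in the support also satisfies
$$\mathrm{gap}(s,a)\le\max_bQ^*(s,b)-Q^\pi(s,a)\le\gamma\epsilon+W\beta_H=\epsilon,$$
which proves the second. ∎

### A.5 Proof of Theorem 5

Parts (i) and (ii) use a chain $y_1,\dots,y_n$ started at $y_1$. For $i<n$, every action moves from $y_i$ to $y_{i+1}$ with probability $p$ and otherwise stays. At $y_n$ there is a self-loop action *stay*.

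The pairs below agree before $y_n$ and separate with probability $p$ at each step spent in $y_n$. Thus
$$\Pr(T=t)=\binom t{n-1}p^n(1-p)^{t+1-n},$$
and the binomial computation in A.1 gives, for $H\ge n$,
$$\lim_{p\to0}\frac{\gamma^HF(H)}{D_H}=\frac{\gamma^H\binom Hn}{\sum_{t<H}\gamma^t\binom t{n-1}}=\bar\kappa_n(H).\tag{16}$$

**Part (i).** Add two actions at $y_n$. The first reaches the goal with probability $\eta_0$ and a terminal non-goal state $z_0$ otherwise. The second reaches a terminal non-goal state $z_1$. Set $\phi=\Phi$ at the goal, $\phi(z_1)=\Phi_0$, and $\phi=0$ elsewhere.

Let $\pi_A$ and $\pi_B$ play the first and second action, respectively, with probability $p$, and *stay* otherwise. Then $\Delta_H=\eta_0D_H$ and
$$\Delta'_H=(1+\gamma\Phi)\eta_0D_H-\Phi_0\gamma^HF(H).$$
By (16), this is negative for small $p$.

**Part (ii).** Add at $y_n$ an action *leave* that leads to a terminal state $z$. It pays $\bar R-g$, and all other transitions, including the loop at $z$, pay $\bar R$. Set $\phi(z)=\Phi$ and $\phi=0$ elsewhere. Then $V^*$ is constant, the action gap is $g$, and $\sigma=\Phi$. All optimal policies stay at $y_n$ and have the same reshaped return.

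Compare an optimal policy with the one that leaves with probability $p$. We have
$$\Delta=gD,\qquad\Delta'_H=gD_H-\Phi\gamma^HF(H).$$
By (16), $\Delta'_H<0$ for small $p$, which proves the first claim.

If $H<n$, all policies tie under $J'_H$ in this instance. A horizon with either guarantee must therefore satisfy $H\ge n$ and $\bar\kappa_n(H)\le g/\Phi\le1/4$.

Since $D_H\le F(H)$, (16) gives $\bar\kappa_n(H)\ge\gamma^H$. For $\gamma\ge1/2$ we have $\ln(1/\gamma)\le2(1-\gamma)$, and hence
$$2H(1-\gamma)\ge\ln(\Phi/g).$$
Next, for $j\ge n$ we have $\Pr(Z_H=j+1)\le\xi\Pr(Z_H=j)$, where $\xi=H(1-\gamma)/(n\gamma)$. Summing over $j\ge n$ gives
$$\bar\kappa_n(H)\ge\gamma(1-\xi)=\gamma-\frac{H(1-\gamma)}n,$$
so $4H(1-\gamma)\ge n$. Adding the two lower bounds on $H(1-\gamma)$ proves the second claim.

**Part (iii).** Let $m=n-1$, and take states $y_0,\dots,y_m$ with $\rho(y_0)=2/3$ and $\rho(y_i)=1/(3m)$ for $i\ge1$. Action $2$ at $y_0$ leads to a terminal state $z_1$, and every other state-action pair leads to a terminal state $z_0$. Terminal rewards are zero. Set $\phi(z_1)=\Phi$ and $\phi=0$ elsewhere.

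For $b\in\mathcal A^m$, put
$$X_b=\frac1{2m}\sum_{i=1}^mr(y_i,b_i)\in[0,\tfrac12],\qquad U=r(y_0,1)-r(y_0,2),\qquad \ell=\min\Big\{\gamma^H\Phi,\frac1{8m}\Big\}.$$
Fix $b^0\in\mathcal A^m$. The deterministic policies $\pi_A=(1,b^0)$ and $\pi_B=(2,b)$ satisfy
$$\tfrac32\Delta=U+X_{b^0}-X_b,\qquad\tfrac32\Delta'_H=\tfrac32\Delta-\gamma^H\Phi.$$
Their order is reversed whenever $U$ lies in
$$I_b=(X_b-X_{b^0},\ X_b-X_{b^0}+\ell)\subset[-\tfrac12,\tfrac58].$$
The variable $U$ is independent of these intervals, and its density $1-|u|$ is at least $3/8$ on them.

Fix $N=\min\{|\mathcal A|^m,\lceil1/(8m\ell)\rceil\}$ distinct vectors $b$. For two distinct vectors $b,b'$, conditioning on all rewards except one that only $b$ uses gives $\Pr(|X_b-X_{b'}|<\ell)\le4m\ell$. Each of the $N$ intervals is therefore disjoint from all the others with probability at least $1-4m\ell(N-1)\ge1/2$. Their union has expected length at least $N\ell/2$, so a reversal occurs with probability at least
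$$\frac3{16}N\ell\ge\frac3{16}\min\Big\{\gamma^H\Phi|\mathcal A|^m,\ \frac1{8m}\Big\}.$$
Since $\delta\le1/(50n)<3/(128m)$, a failure probability of at most $\delta$ forces $\gamma^H\Phi|\mathcal A|^{n-1}\le6\delta$. Taking logarithms completes the proof. ∎
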